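# A Short Proof of the Dual Representation of Positively Homogeneous Functions Vanishing at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellani proved that a positively homogeneous function from a real normed space to $\mathbb{R}\cup\{+\infty\}$ which vanishes at the origin is a pointwise minimum of lower semicontinuous sublinear functions or, in dual form, of support functions. We obtain both forms at once from a single inequality, using only that the dual space separates points. For Lipschitz functions, bounding the two parameters of this inequality gives explicit weak\* compact sets. The gain in simplicity concerns the dual form and the Lipschitz case. For the primal form alone, Castellani's restriction to rays is at least as short. We also recover his Gordan-type theorem and multiplier rule without $\varepsilon$-subdifferentials.

**Key words:** MSL functions; Support functions; Gordan's theorem; Necessary optimality condition

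## 1. Introduction and dual characterization

Castellani [2] identified the pointwise minima of sublinear functions, considered by Glover et al. [4], with the positively homogeneous functions that vanish at the origin. His applications use the dual form of this theorem, in which the sublinear functions are written as support functions. Our purpose is to prove that form with no convex duality, by a computation which also settles the Lipschitz case.

Throughout, $\mathbb{X}$ is a real normed space, $\mathbb{X}^*$ is its dual with the weak\* topology, and $\langle\cdot,\cdot\rangle$ is the pairing. A function $p:\mathbb{X}\to\mathbb{R}\cup\{+\infty\}$ is positively homogeneous if $p(tx)=tp(x)$ for all $t>0$ and $x\in\mathbb{X}$. It is sublinear if, in addition, it is convex and $\operatorname{dom}p:=\{x:p(x)<+\infty\}$ is nonempty. The support function of a nonempty set $A\subseteq\mathbb{X}^*$ is

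$$\sigma(x,A):=\sup_{x^*\in A}\langle x^*,x\rangle .$$

As a supremum of continuous linear functions, it is lower semicontinuous and sublinear.

DEFINITION 1 ([2, 4]). *We call $p:\mathbb{X}\to\mathbb{R}\cup\{+\infty\}$ an MSL function if it is the pointwise minimum, attained at every point, of a family of lower semicontinuous sublinear functions.*

There are two proofs in [2] that every positively homogeneous $p$ with $p(0)=0$ is MSL. The first translates the polar cones of rays and evaluates their support functions by the bipolar theorem. The second [2, Remark 1] restricts $p$ to rays, and it yields the dual form through Hörmander's theorem [7]. Gorokhovik [5, Section 3] used Zorn's lemma to obtain a representation by minimal sublinear majorants, without asserting their lower semicontinuity. For Lipschitz functions, both [2] and Akian, Gaubert and Hochart [1, Theorem 3.10] use an infimal convolution.

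For $z\neq0$, the sets $H_z$ below are Castellani's translated polar cones, described by one inequality as in [1]. The verification is what changes. It adapts the familiar argument that a linear form bounded above on a half-space is a nonnegative multiple of the form defining it, which is Farkas' lemma for one inequality.

THEOREM 1. *Suppose that $p:\mathbb{X}\to\mathbb{R}\cup\{+\infty\}$ is positively homogeneous and $p(0)=0$. Then the closed convex sets*

$$H_z:=\{x^*\in\mathbb{X}^*:\langle x^*,z\rangle\le p(z)\},\qquad z\in\operatorname{dom}p,$$

*are nonempty, and*

$$p(x)=\min_{z\in\operatorname{dom}p}\sigma(x,H_z)\qquad\text{for all }x\in\mathbb{X}.$$

*In particular, $p$ is an MSL function.*

*Proof.* Given $z\in\operatorname{dom}p$, take $z^*\in\mathbb{X}^*$ with $\langle z^*,z\rangle=1$, or $z^*=0$ if $z=0$. For every $u\in\mathbb{X}^*$ and every real $s\le p(z)$, the set $H_z$ contains

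$$\ell_z(u,s):=u+\bigl(s-\langle u,z\rangle\bigr)z^* .$$

Evaluating this functional at $x$ and writing $t:=\langle z^*,x\rangle$, we get

$$\sigma(x,H_z)\ \ge\ \langle u,x-tz\rangle+st. \tag{1}$$

If the left side is finite, then $x=tz$ because $u$ is arbitrary, and $t\ge0$ because $s$ may tend to $-\infty$. For $s=p(z)$ the right side is then $tp(z)=p(x)$. So $\sigma(x,H_z)\ge p(x)$ in all cases. Equality holds for $z=x$ if $p(x)$ is finite, by the definition of $H_x$, and for $z=0$ if $p(x)=+\infty$. □

REMARK 1. The only fact used about $\mathbb{X}$ is that no nonzero vector is annihilated by all of $\mathbb{X}^*$. The proof therefore applies verbatim to every topological vector space whose dual separates points. This includes the separated locally convex spaces of [2, Remark 1].

No proof of the dual form can do without that fact. If $\mathbb{X}^*$ annihilates some $x\ne0$, then every support function vanishes at $x$. The function equal to $0$ at the origin and to $+\infty$ elsewhere is then not a minimum of support functions.

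The function $\sigma(\cdot,H_z)$ agrees with $p$ on the ray $\mathbb{R}_+z$ and is $+\infty$ off it, so it is the function of [2, Remark 1]. If only Definition 1 is wanted, one can check convexity and lower semicontinuity on the ray directly, with no functionals, and we do not claim to shorten that check. The next example shows that, in general, every proof must arrive at these same functions.

EXAMPLE 1. Let $p$ be $0$ on

$$K:=\{(a,b,c)\in\mathbb{R}^3:c=\sqrt{a^2+b^2}\}$$

and $+\infty$ elsewhere, and let $z\in K\setminus\{0\}$. Any MSL representation of $p$ has a member $q\ge p$ with $q(z)=0$. If $y\in\operatorname{dom}q$, then $y$, $z$ and $y+z$ all lie in $K$. The equality case of the Euclidean triangle inequality gives $y\in\mathbb{R}_+z$. Hence $q$ is $0$ on this ray and $+\infty$ off it, that is, $q=\sigma(\cdot,H_z)$.

To obtain the Lipschitz refinement [2, Theorem 2], it suffices to bound $u$ and $s$.

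THEOREM 2. *Suppose that $p:\mathbb{X}\to\mathbb{R}$ is positively homogeneous and Lipschitz with constant $k$. With $\ell_z$ as above, the sets*

$$C_z:=\{\ell_z(u,s):\|u\|\le k,\ -k\|z\|\le s\le p(z)\},\qquad z\in\mathbb{X},$$

*are nonempty, convex and weak\* compact. Their support functions are continuous, and*

$$p(x)=\min_{z\in\mathbb{X}}\sigma(x,C_z)\qquad\text{for all }x\in\mathbb{X}.$$

*Proof.* We have $p(0)=0$, so $|p|\le k\|\cdot\|$. The pairs $(u,s)$ thus form a nonempty convex set, which is compact by the Banach–Alaoglu theorem. The continuous linear map $\ell_z$ preserves these properties. With $t=\langle z^*,x\rangle$, maximizing the right side of (1) separately in $u$ and $s$ gives

$$\sigma(x,C_z)=k\|x-tz\|+\max\{tp(z),\,-kt\|z\|\},$$

which is continuous in $x$. The maximum is at least $p(tz)$, by its first entry if $t\ge0$ and by its second if $t<0$. Hence

$$\sigma(x,C_z)\ge k\|x-tz\|+p(tz)\ge p(x).$$

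Equality holds for $z=x$, since $C_x\subseteq H_x$. □

## 2. Application to a nonsmooth programming problem

The theorem of the alternative [2, Theorem 3] was proved with the $\varepsilon$-subdifferential sum rule of Hiriart-Urruty and Phelps [6]. We show that adding support functions is enough. As in [2], the multipliers come from a classical finite-dimensional separation argument (see [3]).

For a nonempty closed convex set $A\subseteq\mathbb{X}^*$, write

$$\operatorname{barr}A:=\operatorname{dom}\sigma(\cdot,A),\qquad 0^+A:=\{u\in\mathbb{X}^*:A+u\subseteq A\}.$$

Unlike Section 1, this section uses the separation of convex sets. For every nonempty convex $C\subseteq\mathbb{X}^*$, separation gives

$$x^*\in\operatorname{cl}C\iff\langle x^*,x\rangle\le\sigma(x,C)\ \text{ for all }x\in\mathbb{X}. \tag{2}$$

By (2), $0^+A$ consists of the functionals that are nonpositive on the convex cone $\operatorname{barr}A$. When this cone is closed, separating it from an outside point yields

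$$\sigma(x,0^+A)=\begin{cases}0,&x\in\operatorname{barr}A,\\+\infty,&x\notin\operatorname{barr}A.\end{cases} \tag{3}$$

THEOREM 3. *For $i=0,\dots,m$, let $p_i=\min_{A\in\mathcal{A}_i}\sigma(\cdot,A)$, where $\mathcal{A}_i$ is a family of nonempty closed convex subsets of $\mathbb{X}^*$. Then (i) and (ii) are equivalent:*

*(i) no $x\in\mathbb{X}$ satisfies $p_i(x)<0$ for all $i$;*

*(ii) for every choice of $A_i\in\mathcal{A}_i$, one has $0\in\operatorname{cl}\operatorname{conv}\bigcup_iA_i$.*

*If $\operatorname{barr}A$ is closed for every member $A$ of these families, they are also equivalent to:*

*(iii) for every choice of $A_i\in\mathcal{A}_i$, there is a nonzero $\lambda\in\mathbb{R}^{m+1}_+$ such that $0\in\operatorname{cl}S_\lambda$, where*

$$S_\lambda:=\sum_{\lambda_i>0}\lambda_iA_i+\sum_{\lambda_i=0}0^+A_i .$$

*Proof.* Condition (i) says that, for every choice of the $A_i$, there is no solution of

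$$\sigma(x,A_i)<0,\qquad i=0,\dots,m. \tag{4}$$

Fix a choice. The support function of $\operatorname{conv}\bigcup_iA_i$ is $\max_i\sigma(\cdot,A_i)$, so (2) shows that (i) and (ii) are equivalent.

Now assume the closedness hypothesis, and put $D:=\bigcap_i\operatorname{barr}A_i$. Support functions add under addition of sets. By (3), $\sigma(x,S_\lambda)$ therefore equals $\sum_i\lambda_i\sigma(x,A_i)$ on $D$ and $+\infty$ off $D$. By (2), $0\in\operatorname{cl}S_\lambda$ is equivalent to

$$\sum_i\lambda_i\sigma(x,A_i)\ge0\qquad\text{for all }x\in D. \tag{5}$$

If (5) holds for a nonzero $\lambda\ge0$, then (4) has no solution. Conversely, if (4) has no solution, the nonempty open convex set

$$Y:=\{y\in\mathbb{R}^{m+1}:\text{ for some }x\in D,\ y_i>\sigma(x,A_i)\text{ for all }i\}$$

misses the origin. Hence some $\lambda\ne0$ satisfies $\sum_i\lambda_iy_i\ge0$ on $Y$. Since $Y+\mathbb{R}^{m+1}_+\subseteq Y$, we have $\lambda\ge0$. Letting $y_i\downarrow\sigma(x,A_i)$ gives (5). □

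Now let $f_0,\dots,f_m:\mathbb{X}\to\mathbb{R}$ be locally Lipschitz, and consider the problem

$$\min\{f_0(x):f_i(x)\le0,\ i=1,\dots,m\}. \tag{6}$$

At a feasible point $\bar x$, put $J:=\{0\}\cup\{i\ge1:f_i(\bar x)=0\}$ and introduce the Dini derivatives

$$p_0(v):=\liminf_{\tau\downarrow0}\frac{f_0(\bar x+\tau v)-f_0(\bar x)}{\tau},$$

$$p_i(v):=\limsup_{\tau\downarrow0}\frac{f_i(\bar x+\tau v)-f_i(\bar x)}{\tau},\qquad i\in J\setminus\{0\}.$$

THEOREM 4. *Suppose that the $f_i$ are locally Lipschitz and that $\bar x$ is a local solution of (6). Then:*

*(i) for each $i\in J$, Theorem 2 applies to $p_i$ and gives nonempty weak\* compact convex sets $C^i_z$ with $p_i=\min_{z\in\mathbb{X}}\sigma(\cdot,C^i_z)$;*

*(ii) for every $(z_i)_{i\in J}\in\mathbb{X}^J$, there are $\lambda_i\ge0$ with sum $1$ such that $0\in\sum_{i\in J}\lambda_iC^i_{z_i}$.*

*Proof.* Each $p_i$ is finite and positively homogeneous, and any Lipschitz constant of $f_i$ near $\bar x$ is a global one for $p_i$. This gives (i).

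Suppose that $p_i(v)<0$ for all $i\in J$. Then $\bar x+\tau v$ is feasible for all small $\tau>0$, since the inactive constraints persist by continuity. Also $f_0(\bar x+\tau v)<f_0(\bar x)$ along a sequence $\tau\downarrow0$, contrary to local optimality.

So no such $v$ exists, and Theorem 3 gives $0\in\operatorname{cl}\operatorname{conv}\bigcup_{i\in J}C^i_{z_i}$. This convex hull is the image of the product of the unit simplex and the sets $C^i_{z_i}$ under the continuous map $(\lambda,(x_i^*))\mapsto\sum_i\lambda_ix_i^*$. It is therefore compact, the closure is redundant, and (ii) follows. □

## 3. Conclusion

Inequality (1) proves Castellani's representation in its primal and dual forms together. It requires neither the closedness of rays, nor the bipolar theorem, nor Hörmander's theorem. Its one ingredient, the separation of points by the dual, is necessary for the dual form.

With bounded parameters, the same expression gives the Lipschitz representation in closed form. The infimal convolutions of [1, 2] keep one advantage, which the statement of [2, Theorem 2] does not ask for: their majorants retain the Lipschitz constant $k$, whereas ours may have a larger one.
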